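\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\dl}{\underline{d}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\DeclareMathOperator{\hit}{hit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}
\title{Classification by Set Cover without a Metric:\\
Prototypes Can Be Consistent When Neighbors Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nearest-prototype classifier can be run with any dissimilarity, including one that vanishes between distant points. Tangent distance can vanish along whole surfaces that cut across the classes. We prove that prototype selection can attain the Bayes risk even then. We assume that the dissimilarity is tame (for example, semialgebraic) and upper semicontinuous in the prototype, and that the candidate prototypes become dense in a manifold. The zero set of a typical point must have lower dimension than the manifold, and must have a top-dimensional piece not shared by the equally large zero sets of other classes. Minimizing training error plus a cost per prototype is then strongly consistent. If the zero sets have a common dimension, so is a variant of the prototype vector machine (PVM) that charges each training point at most once. We verify the assumptions for one-sided tangent distances, and for two-sided tangent distance under orthogonal transformations, given explicit nondegeneracy conditions. In a noiseless example in $\RR^4$, both rules are consistent, while $K$-nearest neighbors fails for every $K$ and the original PVM fails at radii much larger than $(\log n/n)^{1/4}$. The proof extends Davies's theorem on covering a planar set by lines, in approximate form, to tame families of surfaces of any dimension. It gives no rate of convergence.
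\end{abstract}

\section{Introduction}
Let $(x_1,y_1),\ldots,(x_n,y_n)$ be independent copies of a pair $(X,Y)$, where $X\in\RR^p$ has law $\mu$ and $Y\in\{1,\ldots,L\}$. Let $\Z=\{z_1,\ldots,z_m\}$ be a set of candidates, usually the training points themselves. A prototype method selects sets $\P_1,\ldots,\P_L\subseteq\Z$ and predicts
\begin{equation}\label{eq:rule}
\hat c(x)=\argmin_l\ \min_{z\in\P_l}d(x,z),
\end{equation}
with ties going to the smallest $l$. Write $R(\hat c)$ for the probability that $\hat c$ misclassifies a new pair, and $R^*$ for the Bayes risk.

\citet{BT09} proposed choosing the sets by set cover. They stressed that their method, the \emph{prototype vector machine}, accepts any dissimilarity $d$. In their main experiment $d$ is tangent distance, and a subset of the data classifies better than the whole. This raises two questions. For which dissimilarities can a rule of the form \eqref{eq:rule} reach the Bayes risk? And can selecting prototypes achieve something that voting among neighbors cannot?

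The usual theory rests on the fact that a very small dissimilarity forces two points to be close. Tangent distance need not have this property. It measures the gap between two affine subspaces, and the subspaces attached to very different points may cross. The set of $z$ with $d(x,z)=0$ can then be a surface that runs through all of the classes. More data do not help a nearest neighbor rule, since the nearest neighbors of $x$ stay spread along this surface.

We show that selection can overcome this. It does not matter whether the zero set of $x$ stays within the class of $x$. It is enough that points of different classes have zero sets that are \emph{different}, in a sense made precise below. The reason is the phenomenon behind Kakeya and Nikodym sets. Balls that each lie mostly in the wrong class can be arranged to overlap so heavily there that their union lies almost entirely in the right one.

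Section~\ref{sec:main} states the consistency theorem, and Section~\ref{sec:cover} presents the covering theorem on which it rests. Section~\ref{sec:specific} treats tangent distance and the choice of candidates. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:examples} gives two examples, one of which separates prototype selection from nearest neighbors. The proofs are in the Appendix. We first recall the criterion that we will modify.

\subsection{The set cover criterion}
Say that $z$ \emph{covers} $x$ if $x$ lies in the ball $B_\epsilon(z)=\{x:d(x,z)<\epsilon\}$. Given $\P_1,\ldots,\P_L$, let $\xi_i$ be $1$ if no prototype of class $y_i$ covers $x_i$, and $0$ otherwise. Let $\eta_i$ be the number of prototypes of other classes that cover $x_i$. The PVM minimizes
\begin{equation}\label{eq:pvm}
\sum_i(\xi_i+\eta_i)+\lambda\sum_l|\P_l|.
\end{equation}
Any candidate may be assigned to any class, and we keep this convention. Notice that a wrongly covered point is charged once for each ball containing it, so \eqref{eq:pvm} gives no credit for overlap.

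\section{Prototype selection without a metric}\label{sec:main}
We call a set or function \emph{tame} if it is definable in the real field with restricted analytic functions and exponentiation \citep{DM94}. This includes everything semialgebraic. It also includes anything built in finitely many steps from arithmetic, $\exp$, $\log$, inequalities, and infima over real variables. Appendix~\ref{app:tame} lists the facts about tame sets that we use. Our standing assumptions are these.
\begin{enumerate}
\item[(A1)] Prototypes lie in a tame smooth submanifold $\Omega\subseteq\RR^p$, for instance an open ball or $\RR^p$ itself. The dissimilarity $d:\RR^p\times\Omega\to[0,\infty)$ is tame, and $d(x,\cdot)$ is upper semicontinuous for each $x$.
\item[(A2)] The candidates are $z_1,\ldots,z_m$, where $m=m_n\le n$ and $m_n\to\infty$. Either $(z_j)$ is a fixed dense sequence in $\Omega$, or $z_j=x_j$. In the second case, $\mu(\Omega)=1$ and every nonempty open subset of $\Omega$ has positive measure.
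\end{enumerate}
We assume neither symmetry nor a triangle inequality.

\subsection{Zero sets}
Let $\dl(x,z)=\lim_{r\downarrow0}\inf\{d(x,z'):z'\in\Omega,\ |z'-z|<r\}$. The \emph{zero set} of $x$ and its dimension are
\[
S(x)=\{z\in\Omega:\dl(x,z)=0\},\qquad s(x)=\dim S(x).
\]
If $d$ is continuous, $S(x)$ is just $\{z:d(x,z)=0\}$. We say that a set \emph{shares} a manifold $\Gamma$ if it contains a nonempty relatively open subset of $\Gamma$. A single point counts as a manifold of dimension zero.

\begin{definition}
The dissimilarity \emph{resolves} a Borel classifier $g$ if there is a Borel set $X_0$ with $\mu(X_0)=1$ such that, for every $x\in X_0$,
\begin{enumerate}
\item[(a)] $S(x)$ is nonempty and $s(x)<\dim\Omega$, and
\item[(b)] $S(x)$ contains a smooth manifold $\Gamma_x$ of dimension $s(x)$ that is not shared by $S(x')$ for any $x'\in X_0$ with $s(x')=s(x)$ and $g(x')\ne g(x)$.
\end{enumerate}
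\end{definition}

For the Euclidean metric with $\Omega=\RR^p$ we have $S(x)=\{x\}$, so every classifier is resolved. In general, (b) allows the zero sets of different classes to cross, and to be tangent to any finite order. It places no restriction on the classes of the points that lie in $S(x)$.

\subsection{Two criteria and their consistency}
In both criteria below, the sets $\P_l\subseteq\Z$ are disjoint and not all empty.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Criterion I (penalized training error).} Choose $\P_1,\ldots,\P_L$ to minimize
\[
\sum_i1\{\hat c(x_i)\ne y_i\}+\lambda\sum_l|\P_l|.
\]
\textbf{Criterion II (capped set cover).} Choose $\P_1,\ldots,\P_L$ and $\epsilon\in\{2^{-1},\ldots,2^{-n}\}$ to minimize
\[
\sum_i\min(1,\xi_i+\eta_i)+\lambda\sum_l|\P_l|.
\]
In either case, classify by \eqref{eq:rule}.
\end{minipage}}
\medskip

Criterion I is a relaxed form of the minimal consistent subset of \citet{Hart68}. Criterion II is the PVM objective with each training point charged at most once.

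\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}, and suppose that $d$ resolves a Bayes classifier. Let $\lambda=\lambda_n$ satisfy $\lambda_n/n\to0$ and $\lambda_n/\sqrt{n\log n}\to\infty$.
\begin{enumerate}
\item[(i)] Under Criterion I, $R(\hat c)\to R^*$ almost surely.
\item[(ii)] If $s(x)$ is constant $\mu$-almost everywhere, the same holds under Criterion II.
\end{enumerate}
\end{theorem}

The theorem requires no density, no margin, and no smoothness of the class probabilities. Its content is that good prototype sets exist. Given this, consistency follows from a standard counting argument.

\section{Covering one class while avoiding the rest}\label{sec:cover}
Suppose that we place prototypes densely in an open set $E\subseteq\Omega$ and take $\epsilon$ small. The points covered are essentially those $x$ whose zero set meets $E$. We therefore need an open set that meets the zero sets of one class and misses the others. The next theorem provides it. For $S\subseteq\RR^p\times\RR^N$, write $S_x=\{z:(x,z)\in S\}$ and
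\[
\hit_S(E)=\{x:S_x\cap E\ne\emptyset\}.
\]

\begin{theorem}\label{thm:cover}
Let $S\subseteq\RR^p\times\RR^N$ be tame, with $\dim S_x\le s<N$ for all $x$. Let $\mu$ be any finite Borel measure on $\RR^p$, let $X_0$ be a Borel set of full measure, and let $A$ be a Borel set. Suppose that for every $x\in A\cap X_0$, the set $S_x$ contains a nonempty $s$-dimensional smooth manifold that is not shared by $S_{x'}$ for any $x'\in X_0\setminus A$. Then for every $\gamma>0$ there is an open $E\subseteq\RR^N$ with
\[
\mu\bigl(A\,\triangle\,\hit_S(E)\bigr)<\gamma.
\]
\end{theorem}

Some condition of this kind is needed. If $S_x\subseteq S_{x'}$, every set that meets $S_x$ also meets $S_{x'}$.

\subsection{Selecting by slope}
An open set can plainly select surfaces by their position. The classical Venetian blind construction shows that it can also select them by their slope. Let $\pi_a(\tau,\omega)=\omega-a\tau$, which is the intercept of the line of slope $a$ through $(\tau,\omega)$.

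\begin{lemma}\label{lem:blinds}
Let $I$ be a compact interval inside an open interval $I'$, and let $M,\theta>0$. There is a finite union $F\subset\RR^2$ of closed segments such that
\begin{enumerate}
\item[(a)] $\pi_a(F)\supseteq[0,1]$ for every $a\in I$, and
\item[(b)] $\pi_a(F)$ has measure at most $\theta$ whenever $a\notin I'$ and $|a|\le M$.
\end{enumerate}
\end{lemma}

A smooth surface looks flat at small scales. So a small periodic copy of $F$, shifted at random, catches a given surface if one of its partial derivatives lies in $I$. It usually misses the surface if that derivative lies outside $I'$. The random shift is what allows $\mu$ to be arbitrary.

\subsection{Selecting by all derivatives}
Slopes are not enough, since a surface of one class may be tangent at each of its points to some surface of another. We therefore lift every surface by appending a derivative as a new coordinate. The blinds show that whatever open sets can select after the lift, they can approximately select before it.

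The lifted surfaces form a family of the same kind, so this step can be repeated. Open sets can thus test any finite number of Taylor coefficients. Finally, an analytic surface is determined locally by its Taylor series. Appendix~\ref{app:cover} gives the details.

\section{Problem-specific considerations}\label{sec:specific}
\subsection{Tangent distance}
Let $V(x)$ be a $p\times k$ matrix with polynomial entries, where $k<p$. Its columns are the directions in which $k$ transformations move the pattern $x$. Let $T(x)=x+\col V(x)$ be the tangent plane. The tangent distance of \citet{SLD93} has three versions:
\[
\begin{gathered}
d_{\rm test}(x,z)=\dist(z,T(x)),\qquad d_{\rm proto}(x,z)=\dist(x,T(z)),\\
d_{\rm two}(x,z)=\dist(T(x),T(z)).
\end{gathered}
\]
Each is semialgebraic. Each is also an infimum of continuous functions, and hence upper semicontinuous.

For the two-sided version we consider orthogonal transformations, so that $V(x)=(A_1x,\ldots,A_kx)$ with skew-symmetric $A_i$. Put $A_a=\sum_ia_iA_i$ and
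\[
\psi_x(a,b)=x+(I+A_a)^{-1}A_bx,\qquad C(x)=\psi_x(\RR^k\times\RR^k).
\]
The set $C(x)$ is a cone with vertex $x$. We call $x$ \emph{regular} if the Zariski closure of $C(x)$ is not invariant under a line of translations.

\begin{theorem}\label{thm:tangent}
Let $\Omega\subseteq\RR^p$ be tame and open, with $\mu(\Omega)=1$.
\begin{enumerate}
\item[(a)] The distance $d_{\rm test}$ resolves every classifier that is a function of $T(x)$. If no Bayes classifier has this form, the risks of all rules \eqref{eq:rule} based on $d_{\rm test}$ are bounded away from $R^*$.
\item[(b)] Let $\mu$ have a density. Suppose that for almost every $x$, the matrix $V(x)$ has rank $k$, and for every $b\ne0$ there is $v\in\col V(x)$ such that the directional derivative $(D_vV)(x)\,b$ is not in $\col V(x)$. Then $d_{\rm proto}$ resolves every classifier, and $s(x)=k$ almost everywhere.
\item[(c)] For orthogonal transformations, if almost every $x$ is regular, then $d_{\rm two}$ resolves every classifier. If $\mu$ has a density, $s(x)$ is constant almost everywhere. When $k=1$, the point $x$ is regular whenever $A_1x,A_1^2x,A_1^3x$ are linearly independent.
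\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, part (a) gives a necessary and sufficient condition for consistency. For $k=1$, the condition in (b) says that the orbits have nonzero curvature. In (b) and (c) the labels need not even be invariant under the transformations.

\subsection{Choice of candidates}
The default $\Z=\{x_1,\ldots,x_n\}$ is allowed when the data fill out $\Omega$, and then every prototype is an actual observation. For other distributions one can use a fixed dense sequence.

Since $m_n$ may grow arbitrarily slowly, Theorem~\ref{thm:main} also yields polynomial-time consistent rules. With $m_n=\lceil\log n\rceil$ there are only $(L+1)^{m_n}=n^{O(1)}$ ways to choose the prototypes. Both criteria can then be minimized by enumeration, given the dissimilarities.

\section{Related work}\label{sec:related}
In Euclidean space, the asymptotics of nearest neighbor rules go back to \citet{CH67} and \citet{Stone77}. \citet[Chapter 19]{DGL96} treat prototypes chosen by minimizing training error. \citet{HKSW21} and \citet{GW21} give prototype rules that are consistent in every separable metric space, and \citet{KW23} obtain rates in $\RR^p$. \citet{GKN17} drop the triangle inequality. In all of this work, distinct points have positive dissimilarity, so that a zero set is a single point. Our concern is with zero sets of positive dimension.

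Prototype rules were already known to succeed in certain infinite-dimensional metric spaces where $K$-nearest neighbors fails \citep{KSW17}. The separation in Section~\ref{sec:rotation} has a different cause, and occurs for a uniform distribution in four dimensions. Another way to use a general dissimilarity is to treat its values as features for a linear classifier \citep{BBS08}. That approach gives up the rule \eqref{eq:rule}, in which one example accounts for each prediction.

That tangent planes can meet far from their base points is well known. One remedy is to penalize movement along the planes \citep{SLDV98}, which collapses each zero set to a point. We study the distance without such a penalty.

The geometric idea comes from \citet{Davies52}. He proved that a measurable planar set can be covered by lines whose union has the same measure as the set. \citet{Falconer86} extended this to affine subspaces in higher dimensions, and \citet{Csornyei01} to arbitrary Borel measures in the plane. \citet{CMT23} proved a version for translates of suitable plane curves. Lemma~\ref{lem:blinds} is a standard tool of this literature, and we prove it only for completeness. The new step in Theorem~\ref{thm:cover} is the repeated lift. It allows tame families of any dimension and codimension, and replaces curvature hypotheses by the requirement that surfaces not be shared. We obtain only an approximate covering, which is all that classification needs.

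\section{Examples}\label{sec:examples}
\subsection{Translations of images}\label{sec:images}
Represent a periodic image by a real trigonometric polynomial with frequencies in $\{-Q,\ldots,Q\}^2$, where $Q\ge2$. Let $A_1$ and $A_2$ be the two partial derivatives, which generate the translations. We show in Appendix~\ref{app:examples} that an image is regular if none of its Fourier coefficients is zero. Hence, under (A2) with $\Omega$ the whole image space, both criteria are consistent with $d_{\rm two}$ for every distribution of labeled images whose images have a density.

\subsection{A rotation in four dimensions}\label{sec:rotation}
Let $J$ be the rotation of the plane by a right angle. Use $d_{\rm two}$ with the single generator $A_1=\operatorname{diag}(J,2J)$. Let $X$ be uniform on the open ball $\Omega\subset\RR^4$ of radius $3$ about the origin. Set $Y=2$ on the shell $\{1\le|x|\le1+\delta\}$ and $Y=1$ elsewhere. The distribution and the labels are invariant under the transformations, and $R^*=0$. The candidates are all of the training points.

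\begin{theorem}\label{thm:example}
Fix a sufficiently small $\delta>0$, and let $q=P(Y=2)>0$. For every $z\in\Omega$ and $\epsilon>0$, at most a quarter of the mass of $B_\epsilon(z)$ belongs to class $2$. Moreover:
\begin{enumerate}
\item[(a)] For every $n$ and $K\le n$, the $K$-nearest neighbor rule has expected risk at least $q/2$.
\item[(b)] If $n\epsilon_n^4/\log n\to\infty$, then with probability tending to one the PVM \eqref{eq:pvm} at radius $\epsilon_n$ selects no prototype for class $2$, whatever the value of $\lambda\ge0$. The same holds for its linear programming relaxation and for the greedy algorithm of \citet{BT09}.
\item[(c)] With $\lambda_n=n^{2/3}$, the risk under Criterion I or II tends to zero almost surely.
\end{enumerate}
\end{theorem}

Thus no single ball favors class $2$, and yet a union of balls recovers that class as accurately as we wish.

\section{Discussion}
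We have given a condition under which a dissimilarity supports consistent nearest-prototype classification. The condition concerns only the zero sets, and it can hold when every nearest neighbor vote fails. Selection is therefore more than a way to compress the training set. The form of the criterion also matters. Charging for each ball separately makes the PVM a weighted set cover problem, but in Section~\ref{sec:rotation} it discards the overlap that makes learning possible.

The results have three limitations. They are asymptotic, and the construction uses a very large number of prototypes. A prototype may be assigned to a class other than its own label, as the PVM permits. Finally, we have not checked the resolving condition for the full set of transformations used on handwritten digits, and we do not claim that this mechanism explains the gain observed there. How many prototypes are needed for a given excess risk remains open.

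\appendix
\section{Facts about tame sets}\label{app:tame}
We use the following standard facts \citep{DM94,D98}.
\begin{enumerate}
\item[(F1)] Tame sets are Borel, and they are closed under Boolean operations and quantification over real variables. In particular, $\dl$, the family of zero sets, and partial derivatives of tame functions are tame.
\item[(F2)] Dimension is unchanged by taking closures and is not increased by tame maps. A tame subset of a manifold has volume zero if it has smaller dimension. In a tame family, $x\mapsto\dim S_x$ is tame. If $\dim S\le p+k$, then $\dim S_x\le k$ for Lebesgue-almost every $x\in\RR^p$.
\item[(F3)] Let $S\subseteq\RR^p\times\RR^s\times\RR^c$ be tame, with all fibers $S_x$ of dimension at most $s$. There are finitely many disjoint tame sets $U\subseteq\RR^p\times\RR^s$ with open fibers $U_x$, and for each a finite list of tame maps $f:U\to\RR^c$, called \emph{branches}, with these properties. For every $x$, the sets $U_x$ cover $\RR^s$ apart from a Lebesgue-null set $N_x$. Each $f(x,\cdot)$ is analytic on $U_x$. Over $U_x$, the set $S_x$ is the disjoint union of the graphs of the maps $f(x,\cdot)$.
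\end{enumerate}
Fact (F3) is a consequence of analytic cell decomposition. Take a decomposition compatible with $S$, and let the sets $U$ be the cells of $\RR^{p+s}$ with open fibers. A cell of $S$ over such a $U$ must be a graph, since otherwise its fibers would have dimension greater than $s$.

\section{Venetian blinds}
\textbf{Claim:} \emph{Lemma~\ref{lem:blinds} holds.}
\begin{proof}
Enlarge $I$ if it is a point. A map $(\tau,\omega)\mapsto(h\tau,\omega-a_0\tau)$ preserves intercepts and acts affinely on slopes. After changing $M$, we may therefore assume that $I=[-1,1]$ and $I'\supseteq(-r,r)$ for some $r>1$.

Call the extent of a segment in the $\omega$ coordinate its height. A segment of height $\ell$ and direction $(\sigma,1)$ projects under $\pi_a$ to an interval of length $|1-a\sigma|\ell$.

Fix a large integer $\nu$. Let $\sigma_0,\ldots,\sigma_{3\nu}$ move from $0$ up to $1/r$ and then down to $-1/r$, in steps of size $1/(r\nu)$. Put $\kappa=1+1/((r-1)\nu)$. For $|a|\le1$ we have $1-a\sigma_j\ge1-1/r$, and so
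\begin{equation}\label{eq:kappa}
1-a\sigma_j\le\kappa\,(1-a\sigma_{j+1}).
\end{equation}

Start with $F_0=\{0\}\times[0,1]$. To form $F_{j+1}$, cut the segments of $F_j$ into short pieces. Replace each piece by the segment with the same midpoint, direction $(\sigma_{j+1},1)$, and $\kappa$ times the height. By \eqref{eq:kappa}, $\pi_a(F_{j+1})\supseteq\pi_a(F_j)$ for $|a|\le1$. Thus $F=F_{3\nu}$ satisfies (a).

The total height of each $F_j$ is at most $\kappa^{3\nu}\le e^{3/(r-1)}$. If $r\le|a|\le M$, some $\sigma_j$ is within $1/(r\nu)$ of $1/a$. For this $j$ the measure of $\pi_a(F_j)$ is at most $Me^{3/(r-1)}/\nu$, which is below $\theta/2$ if $\nu$ is large.

Each $F_j$ has finitely many segments. Hence there is $\delta_j>0$ such that passing to the $\delta_j$-neighborhood of $F_j$ adds at most $\theta/2$ to the measure of each projection with $|a|\le M$. Cut finely enough that $F_{j+1}$ lies within $\min_{i\le j}2^{i-j-1}\delta_i$ of $F_j$. Then $F$ lies within $\delta_j$ of $F_j$ for every $j$, and (b) follows.
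\end{proof}

\section{The covering theorem}\label{app:cover}
\textbf{Claim:} \emph{Theorem~\ref{thm:cover} holds.}
\begin{proof}
We may assume that $\mu$ has total mass at most one. For a tame family $S$, let $\A(S)$ consist of the Borel sets $A$ with $\inf_E\mu(A\triangle\hit_S(E))=0$, the infimum being over open $E$. The set $\hit_S(E)$ is Borel, because $E$ is a countable union of boxes. Since $\hit_S$ preserves unions, $\A(S)$ is closed under countable unions. It is also closed under limits in $\mu$-measure. We must show that $A\in\A(S)$.

\smallskip\noindent\emph{Step 1: lifts.}
Choose $s$ of the $N$ coordinates, write $z=(t,w)\in\RR^s\times\RR^c$, and apply (F3). Let $n_0$ be the total number of branches. By Fubini's theorem, almost every $t_0$ satisfies $\mu\{x:t_0\in N_x\}=0$. Fix a countable dense set $T_0$ of such $t_0$. From now on we ignore the null set of $x$ for which $N_x$ meets $T_0$.

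For a branch $f$, let $\mathcal Jf(x,t)\in\RR^{\mathbf N}$ list the components of $f$ and then all of their partial derivatives in $t$, by increasing order. Each entry after the first $c$ is a first partial derivative of an earlier entry. Let $\mathcal J^rf$ denote the first $r$ entries. Put $S^c=S$, and for $r>c$ let $S^r$ be the union of the graphs of the maps $\mathcal J^rf$. For $t_0\in T_0$, define
\[
H(t_0,W)=\{x:\mathcal Jf(x,t_0)\in W\text{ for some branch $f$ defined at }(x,t_0)\}.
\]
A set $W\subseteq\RR^r$ is understood as a condition on the first $r$ entries.

If $s=0$, the list stops at $c$ entries, and $H(t_0,W)=\hit_S(W)$ belongs to $\A(S)$ for open $W$. In that case we go directly to Step 4.

\smallskip\noindent\emph{Step 2: for $r\ge c$, $t_0\in T_0$ and open $W\subseteq\RR^{r+1}$, we have $H(t_0,W)\in\A(S^r)$.}
Now write $w\in\RR^r$ for the first $r$ entries. After renaming coordinates, entry $r+1$ is $a=\partial w_1/\partial t_1$. The set $W$ is a countable union of sets $D\times I$, where $D$ is a bounded open box, $I$ is a compact interval, and $\bar D\times I'\subseteq W$ for some open interval $I'\supset I$. It suffices to find, for each such set and each $\gamma>0$, an open $E$ with
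\begin{equation}\label{eq:sandwich}
\mu\bigl(H(t_0,D\times I)\setminus\hit_{S^r}(E)\bigr)+\mu\bigl(\hit_{S^r}(E)\setminus H(t_0,\bar D\times I')\bigr)<\gamma.
\end{equation}
Indeed, we can then use $\gamma2^{-i}$ for the $i$th set and take the union of the resulting sets $E$.

Choose $M$ so that the set of $x$ having a branch with $|a|>M$ at $t_0$ has measure below $\gamma/3$. Take $F$ from Lemma~\ref{lem:blinds} with $\theta=\gamma/(6n_0+6)$. Choose $\delta>0$ so small that the $2\delta$-neighborhood of $F$ has $\pi_a$-image of measure at most $2\theta$, for all $a\notin I'$ with $|a|\le M$. Let $G_0$ be the union of the translates $F+(0,i)$ over all integers $i$, and let $G$ be its open $\delta$-neighborhood. Both lie in a bounded vertical strip. For $\rho>0$ and $u\in[0,1]$, define the open set
\[
E_{\rho,u}=\Bigl\{(t,w):\ w\in D,\ \Bigl(\frac{t_1-t_{0,1}}\rho,\ \frac{w_1}\rho-u\Bigr)\in G,\ |t_j-t_{0,j}|<\rho^2\text{ for }j\ge2\Bigr\}.
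\]

Fix $x$ and let $\rho\to0$. The set $E_{\rho,u}$ lies over a shrinking neighborhood of $t_0$, and there $S^r_x$ is a union of at most $n_0$ smooth graphs $w=w(t)$. Consider one of them, and let $a=\partial w_1/\partial t_1$ at $t_0$. Write $t_1=t_{0,1}+\rho\tau$ and $b=w_1(t_0)/\rho-u$. Uniformly over bounded $\tau$ and over $|t_j-t_{0,j}|<\rho^2$ for $j\ge2$,
\[
w_1(t)/\rho-u=b+a\tau+o(1).
\]
The error term does not depend on $u$. For small $\rho$ we conclude the following.
\begin{itemize}
\item If $w(t_0)\notin\bar D$, the graph misses $E_{\rho,u}$.
\item If $w(t_0)\in D$ and $a\in I$, the line $\omega=b+a\tau$ meets $G_0$ whatever the value of $b$. So the graph meets $E_{\rho,u}$ for every $u$.
\item If $a\notin I'$ and $|a|\le M$, the graph can meet $E_{\rho,u}$ only if this line meets the $2\delta$-neighborhood of $G_0$. When $u$ is uniform, $b$ is uniform modulo one, so this has probability at most $2\theta$.
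\end{itemize}
The set of $(x,u)$ for which $S^r_x$ meets $E_{\rho,u}$ is Borel, since $E_{\rho,u}$ is defined by a condition that is open in $(t,w,u)$. Average the left side of \eqref{eq:sandwich} over $u$. By Fubini's theorem and Fatou's lemma for bounded functions, its upper limit as $\rho\to0$ is at most $\gamma/3+2n_0\theta<\gamma$. Some $E_{\rho,u}$ therefore satisfies \eqref{eq:sandwich}.

\smallskip\noindent\emph{Step 3: iteration.}
Let $O\subseteq\RR^s\times\RR^{r+1}$ be open. Each branch is continuous on an open set of $t$, and $T_0$ is dense. Hence $\hit_{S^{r+1}}(O)$ is the union of the sets $H(t_0,W)$ over $t_0\in T_0$ and rational open boxes $W$ with $\{t_0\}\times W\subseteq O$. By Step 2 this union belongs to $\A(S^r)$. Therefore
\[
\A(S^{r+1})\subseteq\A(S^r)\subseteq\cdots\subseteq\A(S).
\]
An open subset of $\RR^{\mathbf N}$ is a countable union of open conditions on finitely many entries. Using Step 2 again, $H(t_0,W)\in\A(S)$ for every open $W\subseteq\RR^{\mathbf N}$.

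\smallskip\noindent\emph{Step 4: conclusion.}
Fix $t_0\in T_0$. Let $\Phi(x)$ be the finite set of sequences $\mathcal Jf(x,t_0)$, and define the finite Borel measure
\[
\beta(W)=\int|\Phi(x)\cap W|\,d\mu(x)
\]
on $\RR^{\mathbf N}$. We have $\mu(H(t_0,W))\le\beta(W)$ for Borel $W$. By outer regularity of $\beta$, it follows that $H(t_0,W)\in\A(S)$ for every Borel $W$.

Let $\Psi$ be the union of the sets $\Phi(x')$ over $x'\in X_0\setminus A$. It is a finite union of Borel images of Borel sets, so it is measurable for the completion of $\beta$. Choose a Borel set $W$ that is disjoint from $\Psi$ and agrees with the complement of $\Psi$ up to a $\beta$-null set. Then $H(t_0,W)$ agrees up to a $\mu$-null set with
\[
A(t_0)=\{x\in X_0:\Phi(x)\not\subseteq\Psi\}.
\]
By the definition of $\Psi$, we have $A(t_0)\subseteq A$.

It remains to show that these sets exhaust $A$, up to a null set, as $t_0$ and the choice of $s$ coordinates vary. Let $x\in A\cap X_0$, and let $\Gamma_x$ be its unshared manifold. An open part of $\Gamma_x$ is a graph over some choice of $s$ coordinates. Pick $t_0\in T_0$ in the domain of this graph. Near $t_0$ the graph coincides with a branch $f(x,\cdot)$.

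If $\mathcal Jf(x,t_0)$ were in $\Psi$, a branch of some $S_{x'}$ with $x'\in X_0\setminus A$ would have the same Taylor series at $t_0$. The two branches are analytic, so they would agree near $t_0$, and $S_{x'}$ would share $\Gamma_x$. This is excluded, so $x\in A(t_0)$. Thus $A$ is, up to a null set, a countable union of members of $\A(S)$.
\end{proof}

\section{Consistency}
We first turn the open sets of Theorem~\ref{thm:cover} into finite sets of prototypes.

\medskip\noindent
\textbf{Claim:} \emph{Assume \textup{(A1)}, let $d$ resolve $g$, and let $0<\gamma<1$. There are finitely many distinct labeled prototypes, a number $\rho>0$, and a set $X_1$ with $\mu(X_1)>1-\gamma$, such that $\hat c=g$ on $X_1$ however the prototypes are moved in $\Omega$ by less than $\rho$. If $s(x)$ is constant almost everywhere, we can also fix $\epsilon=2^{-i}$, with $i\ge1$, so that after any such move each $x\in X_1$ is covered by class $g(x)$ and by no other class.}
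\begin{proof}
We discard sets of small measure finitely many times, keeping the total below $\gamma$.

For $0\le s<\dim\Omega$, let $A_{s,l}=\{x:s(x)=s,\ g(x)=l\}$. Apply Theorem~\ref{thm:cover} to $A_{s,l}$, with the family of zero sets and the measure $\mu$ both restricted to $\{x:s(x)\le s\}$. Its hypothesis holds because $d$ resolves $g$, and because a zero set of dimension below $s$ cannot share an $s$-dimensional manifold.

Intersect the resulting open set with $\Omega$. It is an increasing union of finite unions of relatively open balls, each with compact closure inside it. Let $E_{s,l}$ be one of these finite unions, taken far along the sequence. After discarding a small set, we have for all $s$ and $l$:
\begin{itemize}
\item if $x\in A_{s,l}$, then $S(x)$ meets $E_{s,l}$;
\item if $s(x)\le s$ and $x\notin A_{s,l}$, then $S(x)$ misses $\bar E_{s,l}$.
\end{itemize}
Let $\delta(x)$ be the smaller of $1$ and the minimum of $\dl(x,\cdot)$ over all the sets $\bar E_{s,l}$ in the second item. These sets are compact and $\dl(x,\cdot)$ is lower semicontinuous, so $\delta(x)>0$.

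Call $z\in\Omega$ generic if $\mu\{x:z\in S(x)\}=0$. Almost every zero set has volume zero in $\Omega$, so by Fubini's theorem almost every $z$ is generic. We choose finite sets $P_{s,l}\subset E_{s,l}$ of distinct generic points, labeled $l$, in order of increasing $s$.

At stage $s$, let $\delta_s(x)$ be the minimum of $\delta(x)$ and the values $\dl(x,z)$ at the prototypes from earlier stages. It is positive for almost every remaining $x$. For $x\in A_{s,l}$, the infimum of $d(x,\cdot)$ over $E_{s,l}$ is zero. By upper semicontinuity, so is its infimum over any dense subset. Let $P_{s,l}$ be a long initial segment of a dense sequence of generic points of $E_{s,l}$. After discarding a small set, every $x\in A_{s,l}$ has some $z^*\in P_{s,l}$ with $d(x,z^*)<\delta_s(x)$.

Consider a remaining $x\in A_{s,l}$ and a prototype $z$ of another class. Either $z$ comes from an earlier stage, or it lies in one of the sets defining $\delta(x)$. In both cases
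\[
d(x,z^*)<\dl(x,z).
\]
The left side is upper semicontinuous in $z^*$ and the right side is lower semicontinuous in $z$. These finitely many inequalities therefore survive all moves smaller than some $\rho(x)>0$. Choose $\rho$ so that $\rho(x)>\rho$ outside a small set. Since $\dl\le d$, the first assertion follows.

If $s(x)$ is constant, only one stage is needed. Choose $\epsilon=2^{-i}$ with $\delta(x)>\epsilon$ outside a small set, and use $\epsilon$ in place of $\delta_s(x)$. This gives $d(x,z^*)<\epsilon<\dl(x,z)$, which again survives small moves.
\end{proof}

\noindent\textbf{Claim:} \emph{Theorem~\ref{thm:main} holds.}
\begin{proof}
This is the usual sample compression argument \citep{LW86}. A configuration $\P$ consists of $j(\P)\ge1$ labeled candidate indices and, for Criterion II, a radius.

Under Criterion I, the loss of $\P$ on a pair $(x,y)$ is $1\{\hat c(x)\ne y\}$. Under Criterion II it is $0$ if $x$ is covered by class $y$ and by no other class, and $1$ otherwise. Let $e(\P)$ be the total training loss and $\bar R(\P)$ the expected loss on a new pair. Each criterion equals $e(\P)+\lambda j(\P)$, and in both cases $R(\hat c)\le\bar R(\P)$.

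There are at most $n(nL)^j$ configurations of size $j$. Condition on the at most $j$ training pairs used as prototypes, and apply Hoeffding's inequality to the rest. With $u=j\log(nL)+2\log n$, we get
\[
|e(\P)-n\bar R(\P)|\le j+\sqrt{nu}
\]
except with probability $2e^{-2u}$. The sum of these probabilities over all configurations is $O(n^{-3})$. By the Borel--Cantelli lemma and the growth of $\lambda_n$, almost surely for all large $n$ every configuration satisfies
\[
|e(\P)-n\bar R(\P)|\le\lambda_nj(\P).
\]

Apply the previous claim to the resolved Bayes classifier, and let $j^*$ be the number of prototypes it gives. Shrink $\rho$ so that their $\rho$-neighborhoods are disjoint. By (A2), almost surely each of these neighborhoods contains a candidate once $n$ is large. There is then a configuration $\P^*$ of size $j^*$ with $\bar R(\P^*)\le R^*+\gamma$. Any minimizer $\hat\P$ satisfies
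\[
n\bar R(\hat\P)\le e(\hat\P)+\lambda_nj(\hat\P)\le e(\P^*)+\lambda_nj^*\le n(R^*+\gamma)+2\lambda_nj^*.
\]
Divide by $n$ and let $n\to\infty$. Then let $\gamma\to0$ along a sequence.
\end{proof}

\section{Zero sets of tangent distance}\label{app:tangent}
\textbf{Claim:} \emph{Theorem~\ref{thm:tangent} holds.}
\begin{proof}
(a) Here $S(x)=T(x)\cap\Omega$, which contains $x$ and has dimension at most $k<p$. Two affine subspaces of equal dimension that have an open piece in common are equal. This proves the first statement.

Every rule \eqref{eq:rule} based on $d_{\rm test}$ is a function of $T(x)$. Among such functions the least risk is attained, by maximizing $P(Y=l\mid T(X))$ over $l$. If no Bayes classifier has this form, that least risk exceeds $R^*$.

\smallskip
(b) The set $\{(x,z):x\in T(z)\}$ has dimension at most $p+k$, and its closure contains $\{(x,z):z\in S(x)\}$. By (F2), $s(x)\le k$ for almost every $x$.

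Let $x\in\Omega$ satisfy the hypothesis. For $u$ in a small ball of $\RR^k$, the equation $z+V(z)u=x$ has an analytic solution $z(u)$ with $z(0)=x$ and $Dz(0)=-V(x)$. Its image is a connected $k$-dimensional manifold $\Gamma_x\subseteq S(x)$. Thus $s(x)=k$ almost everywhere.

Suppose that $S(x')$ shares $\Gamma_x$. Near $\Gamma_x$ the matrix $V$ has rank $k$, so $d_{\rm proto}(x',\cdot)^2$ is analytic there. It vanishes on an open part of $\Gamma_x$, and hence on all of $\Gamma_x$. So $x$ and $x'$ both lie in $T(z(u))$ for all small $u$, and
\[
x'-x=V(z(u))\,b(u)
\]
for a smooth function $b(u)$. Differentiating at $u=0$ shows that $(D_vV)(x)\,b(0)\in\col V(x)$ for every $v\in\col V(x)$. The hypothesis gives $b(0)=0$, and so $x'=x$.

\smallskip
(c) For $a,b\in\RR^k$,
\begin{equation}\label{eq:cone}
(z+A_az)-(x+A_{a+b}x)=(I+A_a)\bigl(z-\psi_x(a,b)\bigr).
\end{equation}
Skew-symmetry gives $|(I+A_a)v|\ge|v|$. Hence $d_{\rm two}(x,z)\ge\dist(z,C(x))$, and $d_{\rm two}(x,\cdot)$ vanishes on $C(x)$. It follows that $S(x)=\Omega\cap\overline{C(x)}$.

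Since $C(x)$ is a cone with vertex $x\in\Omega$, we have $s(x)=\dim C(x)$. This is the generic rank of $D\psi_x$, which takes its largest value outside a proper algebraic set of $x$. So $s(x)$ is constant almost everywhere when $\mu$ has a density.

Let $\Lambda(x)$ be the Zariski closure of $C(x)$. It is irreducible, because $\psi_x$ is a rational map defined on all of $\RR^{2k}$, and it has dimension $s(x)$ \citep[Section 2.8]{BCR98}. If $x$ is regular, then $\Lambda(x)\ne\RR^p$, so $s(x)<p$.

Let $\Gamma_x$ be any smooth $s(x)$-dimensional piece of $C(x)\cap\Omega$. Suppose that $S(x')$ shares $\Gamma_x$ and that $s(x')=s(x)$. Then $\Lambda(x)\cap\Lambda(x')$ has dimension $s(x)$, and irreducibility gives $\Lambda(x)=\Lambda(x')$. This set is invariant under dilations about $x$ and about $x'$. Composing these, it is invariant under translation by all multiples of $x'-x$. Regularity forces $x'=x$.

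Finally, let $k=1$, and let $A_1x,A_1^2x,A_1^3x$ be independent. Then $\Lambda(x)-x$ is an irreducible two-dimensional cone, and its span contains these three vectors. If it were invariant under a line of translations, its quotient by that line would be an irreducible one-dimensional cone, that is, a line. The cone would then be a plane, which is impossible.
\end{proof}

\section{Details of the examples}\label{app:examples}
\textbf{Claim:} \emph{In Section~\ref{sec:images}, an image $x$ with no zero Fourier coefficient is regular.}
\begin{proof}
The operator $A_a$ multiplies the coefficient at frequency $\omega$ by $i\langle a,\omega\rangle$. Differentiating $\psi_x$ shows that every vector in the image of $D\psi_x(a,b)$ has coefficients
\[
x_\omega\,\frac{h(\omega)}{(1+i\langle a,\omega\rangle)^2},
\]
where $h$ is a polynomial of degree at most two with $h(0)=0$.

Suppose that $\Lambda(x)$ is invariant under translation by multiples of $v$. For generic $(a,b)$, the point $\psi_x(a,b)$ is a nonsingular point of $\Lambda(x)$, and the tangent space there is the image of $D\psi_x(a,b)$. This image therefore contains $v$. Choose two generic parameter values with $a\ne a'$, both nonzero, and let $h$ and $h'$ be the corresponding polynomials for $v$. At every frequency,
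\[
h(\omega)(1+i\langle a',\omega\rangle)^2=h'(\omega)(1+i\langle a,\omega\rangle)^2.
\]
Both sides have degree at most four, and the frequencies include a $5\times5$ grid. So this is an identity of polynomials. The two linear factors are coprime, so $h$ is a constant multiple of $(1+i\langle a,\omega\rangle)^2$. Since $h(0)=0$, we get $h=0$ and $v=0$.
\end{proof}

\noindent\textbf{Claim:} \emph{Theorem~\ref{thm:example} holds.}
\begin{proof}
Write $A=A_1$, and let
\[
h_z(w)=d_{\rm two}(z+w,z)=\dist\bigl(w,\operatorname{span}(Az,Aw)\bigr).
\]
This function is homogeneous of degree one in $w$. Hence $B_\epsilon(z)\cap\Omega$ is a union of segments starting at $z$, one in each direction. Let $r_0,\delta\le1/2$. We treat long and short segments separately.

\smallskip\noindent\emph{Long segments.}
Along a segment, $|x|^2$ is a monic quadratic in the distance $r$ from $z$. On the shell it takes values in an interval of length at most $3\delta$. So the shell meets the segment in a set of length at most $2\sqrt{3\delta}\le4\sqrt\delta$. Volume in polar coordinates has weight $r^3\,dr$. On a segment of length at least $r_0$, the shell thus accounts for a fraction at most $16\sqrt\delta/r_0$ of the weight.

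\smallskip\noindent\emph{Short segments.}
A segment shorter than $r_0$ can meet the shell only if $1/2\le|z|\le2$. For such $z$, the open Euclidean unit ball about $z$ lies in $\Omega$. Let $v(\epsilon)=\vol\{w:|w|<1,\ h_z(w)<\epsilon\}$. We show that
\begin{equation}\label{eq:vol}
c_1\min(\epsilon,1)^2\le v(\epsilon)\le c_2\min(\epsilon,1)^2,
\end{equation}
with positive constants that do not depend on $z$. It suffices to treat $\epsilon\le1$.

By \eqref{eq:cone} and the symmetry of $d_{\rm two}$, if $h_z(w)<\epsilon$ then $w$ is within $\epsilon$ of the cone $C(z)-z$. This cone is contained in the union of the lines spanned by
\[
(\cos\alpha\,I+\sin\alpha\,A)^{-1}Az,\qquad0\le\alpha\le\pi.
\]
Since $A$ is skew-symmetric and invertible, these directions form a uniformly Lipschitz curve. The part of the cone within distance $2$ of the origin is therefore covered by $O(\epsilon^{-2})$ Euclidean balls of radius $\epsilon$. This gives the upper bound.

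For $|a|\le1$, equation \eqref{eq:cone} also gives $h_z(w)\le3\,|w-b(I+aA)^{-1}Az|$. The map $(a,b)\mapsto b(I+aA)^{-1}Az$ is an immersion at $(0,1/16)$, because $Az$ and $A^2z$ are orthogonal and nonzero. Its value there has norm at most $1/4$. By compactness, the $\epsilon/3$-neighborhood of a small patch of this surface lies in the unit ball and has volume at least $c_1\epsilon^2$, uniformly in $z$. This gives the lower bound.

By homogeneity and \eqref{eq:vol}, the short segments have total volume at most
\[
r_0^4\,v(\epsilon/r_0)\le(c_2/c_1)\,r_0^2\,v(\epsilon).
\]
Choose $r_0$ with $(c_2/c_1)r_0^2\le1/8$, and then $\delta$ with $16\sqrt\delta/r_0\le1/8$. Class $2$ now has at most a quarter of the mass of every ball.

\smallskip
(a) Fix a test point $x$ in the shell. Its distance to a training point has a continuous distribution, by homogeneity and because $\overline{C(x)}$ is a null set. Condition on the $(K+1)$st smallest distance $\epsilon$, taking $\epsilon=\infty$ if $K=n$. Since $d_{\rm two}$ is symmetric, the $K$ nearest neighbors are then distributed as independent draws from $\mu$ conditioned on $B_\epsilon(x)$. The expected fraction of them in class $2$ is at most $1/4$. By Markov's inequality, class $2$ receives at least half of the votes with probability at most $1/2$. Integrating over the shell gives (a).

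\smallskip
(b) Since $d_{\rm two}(x,z)\le|x-z|$, every ball $B_\epsilon(z)$ with $z\in\Omega$ has mass at least a constant times $\min(\epsilon,1)^4$. Apply Chernoff's bound conditionally on each center, and take a union bound over the $n$ centers. With probability tending to one, every candidate ball contains strictly more training points of class $1$ than of class $2$.

On this event, removing a class $2$ prototype lowers $\sum_i\eta_i$ by more than it can raise $\sum_i\xi_i$. The same is true of removing any fractional weight in the relaxation. So no optimal solution uses a class $2$ prototype. Adding one always increases the objective, so the greedy algorithm never does so.

\smallskip
(c) If $x$ has a nonzero component in each of the two rotation planes, then $Ax,A^2x,A^3x$ are independent. This holds almost surely. Now apply Theorem~\ref{thm:tangent}(c) and Theorem~\ref{thm:main}.
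\end{proof}

\end{document}
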